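# When preliminary control variates erase the regression function: a sharp threshold for Hermite polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preliminary control variate method of Ben Zineb and Gobet subtracts from the response a fitted combination of conditionally centered functions, then regresses the residual on the same $N$ simulations. We ask when the first step removes the regression function itself. Consider a square integrable function of $W_T$ regressed on $W_t$, where $W$ is a Brownian motion of fixed dimension and $0<t<T$ are fixed. For Hermite control variates of degree at most $K$, we prove that a sharp transition occurs at $K=c_\star(t/T)\log N$. Below it, on any fixed finite-dimensional approximation space, the estimate has the same limit as ordinary regression. Above it, the estimate tends to zero for every such response, with or without the $\ell_1$ constraint of the method. The constant $c_\star$ is given by an extremal problem for the Green function of two circular arcs. It does not depend on the dimension, and it lies between $1.79\,T/(T-t)$ and $48\,T/(T-t)$.

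**Keywords.** Empirical regression, control variates, Hermite polynomials, potential theory.

**2020 Mathematics Subject Classification.** 62G08, 65C05, 31A15, 41A10.

## 1 Introduction

Least squares Monte-Carlo algorithms [6] compute conditional expectations $\mathbb E[H|X]$ by regression on simulated data. To lower the statistical error, Ben Zineb and Gobet [2] introduced Preliminary Control Variates (PCV). One first fits $H$ by a combination of functions with zero conditional expectation, and then regresses what is left. For bounded control variates and an $\ell_1$ constraint on the coefficients, they show that the first step costs at most a multiple of $K_{\rm pcv}\log N/N$, where $K_{\rm pcv}$ is the number of control variates. They also propose increments of Hermite martingales as control variates, but their theorems do not cover this unbounded family.

The method rests on the fact that subtracting a control variate leaves the regression function unchanged. This is true under the law of the model, and it need not be true on the sample. We therefore ask: *how many Hermite control variates does it take for the preliminary step to remove the signal along with the noise?* Counting parameters suggests a number of order $N$. We show that a degree of order $\log N$ is enough, and we determine the exact constant. Beyond that degree the first step achieves an asymptotically perfect fit and the second returns zero, even for the response $H=1$.

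The closest earlier result is due to Glasserman and Yu [4]. They study regression on Hermite polynomials with the exact Gram matrix and without control variates. In dimension one, the worst-case mean square error over normalized polynomial responses explodes at degree $\log N/(2\log(2+\sqrt{T/t}))$. Gerhold [3] obtained analogues for Lévy processes. These results describe an explosion of variance for responses of growing degree, and they follow from fourth moments. The phenomenon studied here is a bias that affects each fixed response, and it comes from the empirical Gram matrix.

For a single integral, Portier and Segers [9] give sufficient conditions for least squares with a growing number of control variates to match the optimal combination. For Hermite polynomials, even the weak form of their condition limits the degree to about $\log N/\log 9$. Leluc, Portier and Segers [7] prove non-asymptotic bounds for bounded control variates, including with an $\ell_1$ penalty. We know of no earlier result that locates the loss of consistency.

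Section 2 recalls the method and states the results. Section 3 proves the threshold, and Section 4 gives explicit bounds on its value. Three auxiliary lemmas are proved in the Appendix.

## 2 Statement of the problem and main results

### 2.1 Setting

Let $W$ be a standard Brownian motion in $\mathbb R^d$. Fix $0<t<T$ and put $r=t/T$,
$$X=\frac{W_t}{\sqrt t},\qquad X'=\frac{W_T-W_t}{\sqrt{T-t}},\qquad Y=\frac{W_T}{\sqrt T}=\sqrt r\,X+\sqrt{1-r}\,X' .$$
Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$ and $\mu$ the law of $Z=(X,X')$. The response is $H=h(Y)$, with $h\in L_2(\gamma)$ fixed. Its regression function is $m=Uh$, where
$$Uh(x)=\mathbb E\,h(\sqrt r\,x+\sqrt{1-r}\,X').$$

- The data are independent copies $Z_1,\dots,Z_N$ of $Z$, with empirical measure $\mu_N$. We write $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ for the norm and scalar product of $L_2(\mu_N)$.
- The approximation space $\mathcal F_N$ is a finite-dimensional space of functions of $X$, possibly dependent on the data. The empirical projection onto it is $\Pi_N$, and the standard estimate is $m_N=\Pi_NH$.
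- With $D_i=y_i-\partial_i$, the Hermite polynomials are $\mathrm{He}_\nu=D^\nu1$, $\nu\in\mathbb N^d$. On polynomials, $UD_i=\sqrt r\,D_iU$ and $\partial_iU=\sqrt r\,U\partial_i$.

### 2.2 PCV least squares regression method

We use the control variates of [2, Section 2.3, example d)], tensorized if $d>1$:
$$P_\nu=T^{|\nu|/2}\,\mathrm{He}_\nu(Y)-t^{|\nu|/2}\,\mathrm{He}_\nu(X),\qquad 1\le|\nu|\le K. \tag{1}$$
There are $K_{\rm pcv}=\binom{K+d}{d}-1$ of them, and they span
$$\mathcal G_K=\{p(Y)-Up(X):\ \deg p\le K\}.$$

STEP 1. Find $\tilde g=\sum_\nu\tilde\alpha_\nu P_\nu$ minimizing $\|H-\sum_\nu\alpha_\nu P_\nu\|_N$ over $\alpha\in\mathcal A$.

STEP 2. Return $\tilde m_N=\Pi_N(H-\tilde g)$.

For comparison, we recall the guarantee available when (1) is replaced by a bounded, conditionally centered family.

**Theorem 2.1** ([2, Theorem 2.2]). *Suppose that the control variates are bounded by $1$, that $|H|\le L$ with $L\ge1$, and that $\mathcal A$ is the $\ell_1$ ball of radius $L$. Let $g^*$ be the admissible combination closest to $H$ in $L_2(\mu)$. Then, for $N\ge2$ and a universal constant $C$,*
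$$\mathbb E\|\tilde m_N-m\|_N^2\le CL^4\frac{(K_{\rm pcv}+1)\log N}{N}+2\,\frac{K_{\mathcal F}}{N}\sup_x\mathbb V{\rm ar}(H-g^*|X=x)+2\,\mathbb E\inf_{f\in\mathcal F_N}\|f-m\|_N^2,$$
*where $\mathcal F_N$ is spanned by $K_{\mathcal F}$ functions that may depend on $X_1,\dots,X_N$.*

### 2.3 The threshold

#### Heuristics

The simulated values of $X$ and $Y$ lie in a ball of radius about $\sqrt{2\log N}$, whereas $Up$ involves the values of $p$ everywhere. Suppose that a polynomial satisfies $p\approx1$ and $Up\approx0$ on this ball. Then the control variate $p(Y)-Up(X)$ is close to $1$ on the sample, although its conditional expectation is zero. We have to find the least degree at which both requirements can be met.

#### Definition of the constant

Let $\Gamma=\Gamma_1\cup\Gamma_r$, where $\Gamma_\varrho=\{w\in\mathbb C:|w|=\varrho\}$. A *pair of arcs* is a set $S=S_1\cup S_r$ with
$$S_\varrho=\{\varrho e^{i\theta}:|\theta|\le\theta_\varrho\},\qquad \theta_1,\theta_r\in(0,\pi].$$
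Let $G_S(\cdot,\cdot)$ be the Green function of the complement of $S$ in the Riemann sphere, taken to be zero between different components. Set
$$G_S(w)=G_S(w,\infty),\qquad M_S(w)=\lim_{\varepsilon\downarrow0}\frac{G_S(w,1-\varepsilon)+G_S(w,r-r\varepsilon)}{\varepsilon}.$$
Thus $M_S$ is the sum of the Poisson kernels at $1$ and at $r$, each approached from inside its circle.

We only use the following standard description of $M_S$. Put $\zeta(w)=\frac{1+w}{1-w}$ and
$$\kappa(w)=\begin{cases}0,&|w|>1,\\ \operatorname{Re}\zeta(w),&r<|w|<1,\\ \operatorname{Re}\zeta(w/r),&|w|<r.\end{cases}$$
Then $M_S$ is nonnegative and harmonic off $S$, including at $\infty$. It tends to $0$ at each point of $S\setminus\{1,r\}$, and $M_S-\kappa$ is bounded off $\Gamma$. We define
$$\boxed{\;c_\star(r)=\inf_{\theta_1,\theta_r\in(0,\pi]}\ \inf_{r<x<1}\ \frac{M_S(x)}{G_S(x)}\;}\tag{2}$$
where the ratio is $+\infty$ if $G_S(x)=0$.

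#### Hypothesis

**(H)** The control variates are those of (1). The set $\mathcal A$ is either $\mathbb R^{K_{\rm pcv}}$ or $\{\alpha:\sum_\nu|\alpha_\nu|\le L\}$, with $L>0$ fixed.

#### Main theorems

Below, $K$ depends on $N$, and $N\to\infty$ with $d,t,T$ fixed.

**Theorem 2.2.** *Assume* **(H)**.

*a) Let $K\le c\log N$ with $0<c<c_\star(r)$, and let $\mathcal F_N=\mathcal F$ be a fixed finite-dimensional subspace of $L_2(\gamma)$. Then $\|\tilde m_N-m_N\|_N\le\varepsilon_N\|H\|_N$, where $\varepsilon_N$ does not depend on the response and tends to $0$ in probability. Moreover,*
$$\mathbb E\|\tilde m_N-m\|_N^2\to\inf_{f\in\mathcal F}\|f-m\|^2_{L_2(\gamma)}.$$
*If $\mathcal F$ consists of polynomials, then $\mathbb P(\varepsilon_N\le N^{-\delta})\to1$ for some $\delta>0$.*

*b) Let $K\ge c\log N$ with $c>c_\star(r)$. Then $\mathbb E\|H-\tilde g\|_N^2\to0$. Consequently, for any choice of the spaces $\mathcal F_N$,*
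$$\mathbb E\|\tilde m_N\|_N^2\to0,\qquad \mathbb E\|\tilde m_N-m\|_N^2\to\|m\|^2_{L_2(\gamma)}.$$

In particular, the boundedness of the control variates cannot be dropped from Theorem 2.1. Take $H=1$, let $\mathcal F$ be the constants, and let $K=\lceil c\log N\rceil$ with $c>c_\star(r)$. The bound of Theorem 2.1 would be $O((\log N)^{d+1}/N)$, whereas the error tends to $1$.

**Theorem 2.3.** *Let $c_0=1.7955\ldots$ be the solution of $c\log(2c)=c+\frac12$. For $0<r<1$,*
$$\frac{c_0}{1-r}\le c_\star(r)\le\frac{48}{1-r},\qquad\text{and}\qquad\lim_{r\downarrow0}c_\star(r)=c_0 .$$

So a shorter time step tolerates a higher degree, in proportion to $T/(T-t)$.

The obstruction is not specific to the two-step scheme. Call an estimate $\check m_N$, computed from $(Z_i,H_i)_{i\le N}$, *invariant* if it is unchanged when an element of $\mathcal G_K$ is added to the response. Unconstrained PCV is invariant. When their designs have full rank, so are its sample-splitting version and the $\mathcal F_N$-component of a joint regression on $\mathcal F_N+\mathcal G_K$.

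**Corollary 2.4.** *If $K\ge c\log N$ with $c>c_\star(r)$, then every invariant estimate satisfies*
$$\liminf_{N\to\infty}\ \sup_H\ \mathbb E\big\|\check m_N-\mathbb E[H|X]\big\|_N^2\ge\frac14,$$
*where the supremum is over all functions $H$ of $Z$ with $\mathbb EH^2\le1$.*

## 3 Proofs

The following notation is used in all the proofs.

i) The parameter $b$ is large, $R=2\sqrt b$, and $B_R$ is the centered closed ball of radius $R$. For a polynomial on $\mathbb R^d$ or $\mathbb R^{2d}$, put
$$[p]=\sup_{y\in B_R}|p(y)|\,e^{-|y|^2/4}.$$

ii) The letters $C$ and $\delta$ denote positive constants that may change from line to line. They depend on the fixed data, but not on $b$, $N$ or $p$. All estimates are for $b$ large enough.

iii) To a polynomial $p$ on $\mathbb R^d$ we associate
$$\hat p(w)=\mathbb E\,p(\sqrt{1-w}\,X).$$
This is a polynomial in $w$ of degree at most $\frac12\deg p$. Adding variances gives
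$$\widehat{Up}(w)=\hat p(rw).\tag{3}$$

We use the two-constants theorem and the extended maximum principle [10, Chapters 3 and 4]. The latter says that a subharmonic function which is bounded above, and whose upper limit is nonpositive at all but finitely many points of a non-polar boundary, is nonpositive. We also need two lemmas, proved in the Appendix.

**Lemma 3.1.** *If $\deg p\le Cb$, then $[\partial_ip]\le Cb^{5/2}[p]$.*

**Lemma 3.2.** *Let $\deg p\le Cb$.*

*(i) If $[p]\le1$, there is a function $I_p$, holomorphic in the unit disc, with $I_p(0)=\int_{B_R}p\,d\gamma$ and the following properties. The function $(1-w)^{d+3}I_p(w)$ and its derivative are bounded by $b^C$, this function vanishes at $w=1$, and*
$$|1-w|^{d+3}\,|\hat p(w)-I_p(w)|\le e^{Cb-b\operatorname{Re}\zeta(w)},\qquad |w|<1 .$$

*(ii) Let $d=1$ and let $p$ be even, with complex coefficients allowed. If $\hat p=f+e^{-b\zeta}f_0$, with $f$ and $f_0$ bounded and holomorphic in the unit disc, then $[p]\le b^C\sup|f|$.*

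By (3), bounds on $[p]$ and $[Up]$ become conditions on the single polynomial $\hat p$ in two concentric discs. This is the source of (2) and of the next two propositions.

**Proposition 3.3.** *Let $c<c_\star(r)$. Every polynomial $p$ on $\mathbb R^d$ of degree at most $2cb$ satisfies*
$$\Big|\int_{B_R}(p-Up)\,d\gamma\Big|\le e^{-\delta b}\big([p]+[Up]\big).$$

**Proposition 3.4.** *Let $c>c_\star(r)$. For each large $b$ there is a real polynomial $p=\sum_ja_j\mathrm{He}_j$ in one variable, of degree at most $2cb$, such that*
$$[p-1]+[Up]\le e^{-\delta b}.$$
*Moreover, $\sum_jB^j|a_j|\to0$ as $b\to\infty$, for every fixed $B>0$.*

### 3.1 Proof of Theorem 2.2

The vector $\tilde g$ is the projection of $H$ onto a closed convex set containing $0$. Hence $\|\tilde g\|_N\le\|H\|_N$ and $\|\tilde m_N\|_N\le\|H-\tilde g\|_N\le\|H\|_N$. The sequences $\|H\|_N^2$ and $\|m\|_N^2$ are uniformly integrable, so it is enough to prove the limits in probability.

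**Case a)** Choose $c'\in(c,c_\star(r))$ and define $b$ by $2c'b=c\log N$. Then $K\le2c'b$ and $Ne^{-2b}\ge e^{\delta b}$.

*Step 1: the sample controls the weighted norms.* Write each $g\in\mathcal G_K$ as $p(Y)-Up(X)$ with $p(0)=0$. We show that, with probability tending to $1$,
$$[p]+[Up]\le b^C\|g\|_N\quad\text{for all }g\in\mathcal G_K.\tag{4}$$

Consider the cubes of a grid of mesh $b^{-3}$ that lie in $B_R\subset\mathbb R^{2d}$. There are at most $b^C$ of them, and each has $\mu(Q)\ge b^{-C}e^{-2b}$. By Chebyshev's inequality and a union bound, with probability tending to $1$ they all satisfy $\mu_N(Q)\ge\mu(Q)/2$.

By Lemma 3.1, $g(z)e^{-|z|^2/4}$ is Lipschitz on $B_R$ with constant $Cb^{5/2}[g]$. Every point of $B_R$ is within distance $Cb^{-3}$ of one of the cubes. So $|g(z)|\ge\frac12[g]e^{|z|^2/4}$ throughout some cube, and therefore $[g]\le b^C\|g\|_N$.

At the point $z=(\sqrt r\,y,\sqrt{1-r}\,y)$, whose norm is $|y|$, we have $\nabla_{x'}g=\sqrt{1-r}\,\nabla p(y)$. Lemma 3.1 gives $[\partial_ip]\le b^C[g]$, and integration along rays gives $[p]\le b^C[g]$. Finally $Up(x)=p(\sqrt r\,x)-g(x,0)$. This proves (4).

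*Step 2: correlation with a Hermite polynomial.* Fix $f=\mathrm{He}_\nu(X)$. Work on the event (4), and let $\|g\|_N\le1$. The function
$$g_R=p(Y)\mathbf 1_{|Y|\le R}-Up(X)\mathbf 1_{|X|\le R}$$
equals $g$ on $B_R$ and satisfies $\|g_R\|_{L_2(\mu)}\le b^C$. Decompose
$$\langle g,f\rangle_N=\int_{B_R^c}gf\,d\mu_N-\int_{B_R^c}g_Rf\,d\mu+\int_{B_R}gf\,d(\mu_N-\mu)+\int g_Rf\,d\mu .$$

We have $\|f\mathbf 1_{B_R^c}\|_{L_2(\mu)}\le b^Ce^{-b}$. By the Cauchy–Schwarz and Markov inequalities, the first two terms are at most $e^{-b/2}$ in absolute value, uniformly in $g$, with probability tending to $1$.

The same bound holds for the third term. Indeed, let $(e_k)$ be an orthonormal basis, in $L_2(\mathbf 1_{B_R}\mu)$, of the polynomials of degree at most $K$. Then
$$\mathbb E\sum_k\Big(\int_{B_R}e_kf\,d(\mu_N-\mu)\Big)^2\le\frac{(K+1)^{2d}\sup_{B_R}f^2}{N}\le b^Ce^{-2b}.$$

For the last term we use $\mathbb E[\mathrm{He}_\nu(X)|Y]=r^{|\nu|/2}\mathrm{He}_\nu(Y)$ and integrate by parts $|\nu|$ times. Lemma 3.1 bounds the boundary terms, so
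$$\int g_Rf\,d\mu=\int_{B_R}(r^{|\nu|/2}p-Up)\,\mathrm{He}_\nu\,d\gamma=r^{|\nu|/2}\int_{B_R}(\partial^\nu p-U\partial^\nu p)\,d\gamma+O(b^Ce^{-b}).$$
Lemma 3.1 also gives $[\partial^\nu p]+[U\partial^\nu p]\le b^C$, and Proposition 3.3 applies. Thus, with probability tending to $1$,
$$|\langle g,f\rangle_N|\le N^{-\delta}\|g\|_N\quad\text{for all }g\in\mathcal G_K.\tag{5}$$

*Step 3: conclusion.* By linearity, (5) holds for each fixed polynomial $f(X)$. By density of polynomials and the law of large numbers, it holds for each $f\in L_2(\gamma)$ with $N^{-\delta}$ replaced by a factor tending to $0$ in probability.

Apply this to an orthonormal basis of $\mathcal F$, whose empirical Gram matrix tends to the identity. It follows that
$$\varepsilon_N=\sup\{\|\Pi_Ng\|_N:\ g\in\mathcal G_K,\ \|g\|_N\le1\}$$
has the stated properties. We have $\tilde m_N-m_N=-\Pi_N\tilde g$, and $\|m_N-m\|_N^2$ tends to $\inf_{f\in\mathcal F}\|f-m\|_{L_2(\gamma)}^2$ by the law of large numbers. This proves a).

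**Case b)** Choose $c_\star(r)<c_1<c_2<c$ and define $b$ by $2c_1b=c_2\log N$. Then $R^2=2(c_2/c_1)\log N$. Hence the event $\Omega_N$ that all $X_i$ and $Y_i$ lie in $B_R$ has probability tending to $1$.

Take $p$ from Proposition 3.4, applied with $c_1$, and regard it as a function of the first coordinate. Given a fixed polynomial $h_0=\sum_\nu\lambda_\nu\mathrm{He}_\nu$, put $p_0=\sum_\nu\lambda_\nu D^\nu p$. Its degree is at most $K$ for large $N$. Since $D^\nu1=\mathrm{He}_\nu$ and $UD_i=\sqrt r\,D_iU$, Lemma 3.1 gives
$$[p_0-h_0]+[Up_0]\le e^{-\delta b}.$$

The operators $D^\nu$ only shift Hermite coefficients. So the coefficients of $g=p_0(Y)-Up_0(X)$ in the basis (1) tend to $0$ in $\ell_1$, and $g$ is admissible for large $N$.

Every polynomial $q$ satisfies $\int_{B_R}q^2d\gamma\le CR^d[q]^2$. Hence $\mathbb E[\mathbf 1_{\Omega_N}\|h_0(Y)-g\|_N^2]\to0$, and
$$\|H-\tilde g\|_N\le\|H-g\|_N\to\|h-h_0\|_{L_2(\gamma)}\quad\text{in probability}.$$
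The limit can be made arbitrarily small by the choice of $h_0$. This proves b). ∎

### 3.2 Proof of Corollary 2.4

Take $g$ as above with $h_0=1$, and compare the responses
$$H^0=1,\qquad H^1=(1-g)\mathbf 1_{|X|\le R,\,|Y|\le R}.$$
We have $\mathbb E(H^1)^2\to0$, so the regression function $m^1$ of $H^1$ satisfies $\mathbb E\|m^1\|_N^2\to0$. On $\Omega_N$ the two data sets differ by $g$, so an invariant estimate returns the same function for both. The sum of its two squared errors is then at least $\frac12\|1-m^1\|_N^2$, which tends to $\frac12$ in probability. ∎

### 3.3 Proof of Proposition 3.3

We may assume $[p]+[Up]\le1$. Put $\vartheta(w)=((1-w)(r-w))^{d+3}$ and
$$\Phi=\vartheta\hat p,\qquad f_1=\vartheta I_p,\qquad f_r(w)=\vartheta(w)I_{Up}(w/r).$$
The degree of $\Phi$ is at most $n=cb+2d+6$. By (3) and Lemma 3.2(i), there are $\Lambda=b^C$ and a constant $A>0$ such that, for $\varrho\in\{r,1\}$ and $|w|<\varrho$,
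$$|f_\varrho|+|f_\varrho'|\le\Lambda,\qquad|\Phi-f_\varrho|\le e^{Ab-b\operatorname{Re}\zeta(w/\varrho)}.\tag{6}$$
We have to show that $|f_1(0)-f_r(0)|\le e^{-\delta b}$.

*Step 1: gluing.* Define
$$\Psi=\Phi\ \text{ on }|w|>1,\qquad\Psi=\Phi-f_1\ \text{ on }r<|w|<1,\qquad\Psi=\Phi-f_r\ \text{ on }|w|<r .$$
On each circle of $\Gamma$, the inner and outer boundary values $\Psi_{\rm in}$ and $\Psi_{\rm out}$ are within $\Lambda$ of $\Phi$. We remove the jump wherever $\Phi$ is large.

Let $\chi$ be the piecewise linear function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. On $\Gamma$ put
$$j=\chi\Big(\frac{|\Phi|}{b\Lambda}\Big)\log\frac{\Psi_{\rm in}}{\Psi_{\rm out}},$$
with $j=0$ where the first factor vanishes. Then $|j|\le C/b$. By (6) and Bernstein's inequality for $\Phi$, the function $j$ is Lipschitz with constant $e^{C'b}$ for some constant $C'$.

Let $J(w)=\frac1{2\pi i}\int_\Gamma\frac{j(z)\,dz}{z-w}$, with both circles oriented counterclockwise. By Plemelj's formula, $J$ has continuous boundary values and $J_{\rm in}-J_{\rm out}=j$. On each circle, subtract from $j$ its value at a point nearest to $w$, and split the integral at distance $e^{-C'b}$ from that point. This gives
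$$|J|\le C(1+b\sup|j|)\le C .$$

The function $\Psi e^{-J}$ extends holomorphically across the points of $\Gamma$ where $|\Phi|>2b\Lambda$. At the other points of $\Gamma$, both of its boundary values have modulus at most $C''b\Lambda$, for some constant $C''$. Set
$$v=\log|\Psi e^{-J}|-\log(C''b\Lambda),$$
using the larger of the two boundary values on $\Gamma$. Then:

- $v$ is upper semicontinuous on $\mathbb C$;
- $v$ is subharmonic off $\Gamma$, and also near each point of $\Gamma$ where $v>0$;
- the restriction of $e^v$ to $\Gamma$ is continuous and vanishes at $1$ and $r$.

*Step 2: reduction to a pair of arcs.* We maximize in the angle, a simple relative of Baernstein's star function [1]:
$$v^*(\varrho e^{i\theta})=\max_{|\theta'|\le|\theta|}v(\varrho e^{i\theta'}),\qquad|\theta|\le\pi .$$
This function is upper semicontinuous, and $S=\{w\in\Gamma:v^*(w)\le0\}$ is a pair of arcs.

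We check that $v^*$ is subharmonic off $S$. Let $w=\varrho e^{i\theta}\notin S$, and let the maximum be attained at $w'=\varrho e^{i\theta'}$. Either $w'\notin\Gamma$ or $v(w')>0$, so $v$ is subharmonic near $w'$. Map $w$ to $w'$ by an isometry $\sigma$: the identity or complex conjugation if $|\theta'|=|\theta|$, and a rotation about $0$ otherwise. Then $v^*\ge v\circ\sigma$ near $w$, with equality at $w$. The sub-mean inequality at $w$ follows.

At infinity, $v^*\le n\log|w|+O(1)$. By (6), $v+b\kappa$ is bounded above in the unit disc, off $\Gamma$. The same holds for $v^*+b\kappa$, because $\kappa(\varrho e^{i\theta})$ is nonincreasing in $|\theta|$. Hence $v^*-nG_S+bM_S$ is subharmonic and bounded above on $\mathbb C\setminus S$, with nonpositive upper limits on $S\setminus\{1,r\}$. The extended maximum principle gives
$$v\le v^*\le nG_S-bM_S .$$

On $(r,1)$, definition (2) and $c<c_\star(r)$ give $nG_S\le(1-\delta)bM_S$. The maximum principle in the annulus gives $M_S\ge\operatorname{Re}\zeta-\zeta(r)$, and so $M_S(x)\ge x-r$. Neither bound depends on $S$. We obtain
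$$|\Phi(x)-f_1(x)|\le b^Ce^{-\delta b(x-r)},\qquad r<x<1.\tag{7}$$

*Step 3: crossing the point $r$.* The set $\mathcal O=\{w:\operatorname{Re}\zeta(w/r)>A+1\}$ is a fixed disc, tangent to $\Gamma_r$ from the inside at $r$. By (6), on $\mathcal O$ we have
$$|\Phi-f_r|\le e^{-b},\qquad |\Phi-f_1|\le3\Lambda .$$
For $C$ large enough, the function
$$s(z)=b^{-1}\log\big(b^{-C}|\Phi-f_1|(r+z)\big)$$
is subharmonic and at most $A$ in a fixed neighborhood of $0$. It is nonpositive on $\mathcal O-r$, and (7) gives $s(z)\le-\delta z$ for $z>0$.

Lemma A.1 now shows that $|\Phi-f_1|\le e^{-\delta b}$ in a fixed neighborhood of $r$. Hence $|f_1-f_r|\le e^{-\delta b}$ on a fixed closed disc inside $\{|w|<r\}$. Since $|f_1-f_r|\le2\Lambda$ throughout $\{|w|<r\}$, the two-constants theorem yields $|f_1(0)-f_r(0)|\le e^{-\delta b}$. ∎

### 3.4 Proof of Proposition 3.4

By (2), there are $c'\in(0,c)$, a pair of arcs $S$ and a point $x_0\in(r,1)$ such that $u=c'G_S-M_S$ is positive at $x_0$. In particular $S_1\ne\Gamma_1$. These objects are fixed from now on.

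*Step 1: separating the arcs.* Let $V$ be the component of $\{w\notin S:u(w)>0\}$ that contains $x_0$. It is symmetric under conjugation. Since $u\le c'G_S$, the maximum principle shows that $V$ is unbounded. It therefore contains all points of large modulus.

Join $x_0$ to a distant point of the negative axis by a polygonal path in $V\setminus\{0\}$. Fold the path into the closed upper half-plane, and close it with its mirror image. The resulting curve has winding number $1$ about $0$ and $r$, and winding number $0$ about $1$. It does not meet the connected sets $S_1$ and $S_r$.

Mollifying the winding number gives a smooth, compactly supported function $\chi$ with
$$\chi=0\text{ near }S_1,\qquad\chi=1\text{ near }S_r\cup\{0\},\qquad\operatorname{supp}\nabla\chi\subset V\setminus\{0\}.$$
Choose $\eta>0$ with $u\ge4\eta$ on $\operatorname{supp}\nabla\chi$. Then choose disjoint bounded open neighborhoods $\mathcal U_1$ of $S_1$ and $\mathcal U_r$ of $S_r$ on which $\chi$ is constant and $u\le\eta$.

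*Step 2: a function that is holomorphic off the arcs.* Let $n=\lceil c'b\rceil$. We correct periods with a harmonic measure, as in Widom [12].

Let $\omega$ be the bounded harmonic function off $S$ with boundary values $1$ on $S_r$ and $0$ on $S_1$. Its flux around $S_r$ is nonzero. So, for some $\lambda=O(1)$, the flux of $nG_S-bM_S+\lambda\omega$ around $S_r$ lies in $2\pi\mathbb Z$. Its flux through a large circle is $2\pi n$. This function is therefore equal to $\log|F_0|$, with $F_0$ holomorphic and zero-free on $\mathbb C\setminus S$. (If $S_r=\Gamma_r$, the inner disc is simply connected and imposes no condition.) On bounded sets, $\log|F_0|=bu+O(1)$.

Put $F=w^kF_0$ with $k=\lceil\varepsilon b\rceil$. The factor $w^k$ will make the Hermite coefficients of $p$ small. For a small fixed $\varepsilon>0$, we have $n+k\le cb$ and
$$|F|\ge e^{3\eta b}\ \text{ on }\operatorname{supp}\nabla\chi,\qquad|F|\le e^{2\eta b}\ \text{ on }(\mathcal U_1\cup\mathcal U_r)\setminus S .$$
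We use a smooth form of Hermite's interpolation formula:
$$Q(w)=\chi(w)-\frac{F(w)}\pi\int_{\mathbb C}\frac{\bar\partial\chi(z)}{F(z)(w-z)}\,d\mathrm{Area}(z).$$
Then $\bar\partial Q=0$ off $S$, and the integral is uniformly $O(e^{-3\eta b})$. Consequently:

- $|Q|\le Ce^{-\eta b}$ on $\mathcal U_1\setminus S_1$, and $|1-Q|\le Ce^{-\eta b}$ on $\mathcal U_r\setminus S_r$;
- $Q=O(|F|)$ near $1$ and near $\infty$, while $1-Q=O(|F|)$ near $r$ and near $0$.

*Step 3: removing the arcs.* Let $f$ be bounded and holomorphic on $\mathcal U_\varrho\setminus S_\varrho$. Cauchy's formula splits $f$ into a function holomorphic on $\mathcal U_\varrho$ and a *singular part*, which is holomorphic off $S_\varrho$ and vanishes at infinity. Near $S_\varrho$, the first function is an integral over a fixed contour. By the maximum principle, the singular part is therefore bounded by $C\sup|f|$.

Let $\sigma_r$ be the singular part of $\log Q$ at $S_r$. Then $Qe^{-\sigma_r}$ extends holomorphically across $S_r$. This correction is multiplicative, so it preserves the decay of $Q$ at $1$. Next let $\sigma_1$ be the singular part of $Qe^{-\sigma_r}$ at $S_1$. Both $\sigma_r$ and $\sigma_1$ are $O(e^{-\eta b})$. The function
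$$\varphi=1-Qe^{-\sigma_r}+\sigma_1$$
is entire and $O(|w|^{n+k})$ at infinity. Hence it is a polynomial of degree at most $cb$, and
$$\varphi-1=\sigma_1-Qe^{-\sigma_r}\qquad(|w|<1),\tag{8}$$
$$\varphi=(1-e^{-\sigma_r}+\sigma_1)+(1-Q)e^{-\sigma_r}\qquad(|w|<r).\tag{9}$$
In each line the first term is $O(e^{-\eta b})$. Since $M_S-\kappa$ is bounded, the second term is a bounded holomorphic function multiplied by $e^{-b\zeta(w)}$ in (8) and by $e^{-b\zeta(w/r)}$ in (9).

*Step 4: back to the real line.* We have $\widehat{\mathrm{He}_{2j}}(w)=\mathrm{He}_{2j}(0)\,w^j$ and $|\mathrm{He}_{2j}(0)|=(2j-1)!!\ge j!$. Write $\varphi=\sum_j\varphi_jw^j$ and put
$$p=\sum_j\varphi_j\,\frac{\mathrm{He}_{2j}}{\mathrm{He}_{2j}(0)} .$$
Then $\hat p=\varphi$ and $\deg p\le2cb$. Lemma 3.2(ii), together with (3), (8) and (9), gives $[p-1]+[Up]\le b^Ce^{-\eta b}$.

The second term of (9) vanishes to order $k$ at $0$. Cauchy's estimates give $|\varphi_j|\le Ce^{-\eta b}r^{-j}$ for $j<k$. They also give $|\varphi_j|\le e^{Cb}$ for all $j$, because $|\varphi|\le e^{Cb}$ in the unit disc. Hence
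$$\sum_jB^j|a_j|\le Ce^{-\eta b}e^{B^2/r}+e^{Cb}\sum_{j\ge\varepsilon b}\frac{B^{2j}}{j!}\longrightarrow0 .$$
Taking the real parts of the coefficients completes the proof. ∎

## 4 Explicit bounds: proof of Theorem 2.3

Since $c_\star$ does not depend on the dimension, we take $d=1$. Put $\tau=1-r$.

### 4.1 Lower bound

Suppose that $c_\star(r)<c\le c_0/\tau$. Take $p$ from Proposition 3.4, and set
$$q(y)=1-p(\sqrt\tau\,y),\qquad b'=b/\tau,\qquad R'=2\sqrt{b'} .$$
Then $\deg q\le2c_0b'$, and $|q(y)|\le e^{-\delta b}e^{y^2/4}$ for $|y|\le R'$. Also $\int q\,d\gamma=1-Up(0)\to1$.

Substitute $y=\frac{R'}2(z+z^{-1})$. The function $q(y)\,z^{-\deg q}\,e^{-b'(1+z^{-2})/2}$ is holomorphic for $1<|z|\le\infty$, and its modulus is at most $e^{-\delta b}$ on $|z|=1$. For real $|z|\ge1$, the maximum principle gives
$$|q(y)|e^{-y^2/2}\le e^{-\delta b}\exp\Big(b'\Big[c_0\log z^2-\frac{1+z^2}2\Big]\Big).$$
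The bracket is largest at $z^2=2c_0$, where it vanishes by the definition of $c_0$. So $\int|q|\,d\gamma\le CR'e^{-\delta b}\to0$, a contradiction. Hence $c_\star(r)\ge c_0/\tau$.

### 4.2 Upper bound

We give an explicit example, which is a polynomial version of Tychonoff's series for the heat equation [11]. Let
$$\beta(x)=(2n+1)\binom{2n}n\int_0^xy^n(1-y)^n\,dy=\sum_{j=n+1}^{2n+1}\beta_jx^j,\qquad p(y)=\sum_j\beta_j\frac{(y^2/\tau)^j}{(2j-1)!!}.$$
Then $\hat p(w)=\beta((1-w)/\tau)$. From (3) and the identity $\beta(1+x)=1-\beta(-x)$, we get
$$Up(x)=1-\sum_j\beta_j\frac{(-rx^2/\tau)^j}{(2j-1)!!}.$$

For $j=n+1+i$, we have $|\beta_j|\le2\cdot4^n\binom ni$ and $(2j-1)!!\ge(2n/e)^n(2n)^i$. Take $\lambda=R^2/\tau$ and $n=\lceil6\lambda\rceil$. On $[-R,R]$, both $|p|$ and $|Up-1|$ are at most
$$2\lambda\Big(\frac{2e\lambda}n\Big)^n\Big(1+\frac\lambda{2n}\Big)^n\le2\lambda\Big(\frac{13e}{36}\Big)^n\longrightarrow0 .$$
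The degree of $p$ is $4n+2\sim96\,b/\tau$. So the conclusion of Proposition 3.3 fails for every $c>48/\tau$, and $c_\star(r)\le48/\tau$.

### 4.3 The limit as $r\downarrow0$

Let $c>c_0$ and $a=(c^2-\frac14)^{1/2}$. The relation $\zeta(w)=z-a^2/z$ maps $\{\operatorname{Re}z>0\}$ conformally onto the complement of an arc $S_1$ in the Riemann sphere. The unit disc corresponds to $|z|>a$. The points $w=\infty$ and $w=0$ correspond to $z=c-\frac12$ and $z=c+\frac12$ respectively. Put
$$u_0(w)=c\log\left|\frac{z+c-\frac12}{z-c+\frac12}\right|-\operatorname{Re}z .$$
Then $u_0(0)=c\log(2c)-c-\frac12>0$, so we can fix $x\in(0,1)$ with $u_0(x)>0$.

For small $r$, take $S=S_1\cup\Gamma_r$. On $\{|w|>r\}\setminus S_1$, the function $cG_S-M_S-u_0$ is bounded and harmonic. It vanishes on $S_1\setminus\{1\}$ and is bounded on $\Gamma_r$ uniformly in $r$. The harmonic measure of $\Gamma_r$ seen from $x$ tends to $0$ with $r$. Hence $cG_S(x)>M_S(x)$ for small $r$, which gives $c_\star(r)<c$. Together with the lower bound, this completes the proof. ∎

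## 5 Conclusion and perspectives

With Hermite control variates, the PCV method keeps the limit of ordinary regression on a fixed approximation space up to degree $c_\star(t/T)\log N$. Beyond that degree it returns zero in the limit. A very small residual in the preliminary step is therefore no evidence of a successful variance reduction.

The $\ell_1$ constraint does not help because, in the normalization (1), the harmful combinations have small coefficients. A constraint on the true variance does exclude them. For bounded $f(X)$, expanding in an orthonormal basis of $\mathcal G_K$ gives
$$\mathbb E\sup_{g\in\mathcal G_K,\ \|g\|_{L_2(\mu)}\le L}\langle g,f\rangle_N^2\le L^2\|f\|_\infty^2\frac{K_{\rm pcv}}N .$$
Such a constraint gives up invariance, as Corollary 2.4 requires. This trade-off resembles the one between accuracy and stability for approximation from equispaced points [8].

Our results are asymptotic and concern consistency. They do not say that the variance is reduced throughout the subcritical range. We have no closed form for the three-parameter infimum (2). The behavior of $(1-r)c_\star(r)$ as $r\uparrow1$, the width of the critical window, and the analogous thresholds for other polynomial processes remain to be determined.

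## A Appendix

**Proof of Lemma 3.1.** Kellogg's inequality [5] states that a real polynomial of degree $K$ satisfies $\sup|\nabla p|\le K^2\varrho^{-1}\sup|p|$ on a Euclidean ball of radius $\varrho$. Each point of $B_R$ lies in a ball of radius $1/R$ contained in $B_R$. On that ball, $e^{-|y|^2/4}$ varies by a factor of at most $e$. Hence $[\partial_ip]\le e(\deg p)^2R\,[p]$. For complex coefficients, treat the real and imaginary parts separately. ∎

**Proof of Lemma 3.2.** Since $\frac1{1-w}=\frac{1+\zeta(w)}2$, analytic continuation from real $w$ gives
$$\hat p(w)=(2\pi(1-w))^{-d/2}\int_{\mathbb R^d}p(y)\,e^{-|y|^2/4}\,e^{-\zeta(w)|y|^2/4}\,dy,\qquad|w|<1.\tag{10}$$

(i) Let $I_p$ be the same expression with the integral restricted to $B_R$. As $\operatorname{Re}\zeta>0$ and $|\zeta'|=2|1-w|^{-2}$, we have
$$|I_p|\le b^C|1-w|^{-d/2},\qquad|I_p'|\le b^C|1-w|^{-d/2-2}.$$
For $|y|>R$, Chebyshev's extremal inequality on the line through $0$ and $y$ gives
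$$|p(y)|\le e^b(2|y|/R)^{\deg p}\le e^{b+CR|y|}.$$
In the same region, $|e^{-\zeta|y|^2/4}|\le e^{-b\operatorname{Re}\zeta}$. Since $\int e^{CR|y|-|y|^2/4}dy\le e^{Cb}$, the claims follow.

(ii) Let $P(y)=\int_0^yp$. Integrating by parts in (10) and putting $x=y^2/4$, we get
$$\sqrt\pi\,(1+\zeta)^{-3/2}\,\hat p=\int_0^\infty P(2\sqrt x)\,e^{-x}\,e^{-\zeta x}\,dx,\qquad\operatorname{Re}\zeta>0 .$$
Invert this Laplace transform on the line $\operatorname{Re}\zeta=\sigma>0$, at a point $x\in[0,b]$. The contributions of $f$ and of $e^{-b\zeta}f_0$ converge absolutely, and neither depends on $\sigma$. Letting $\sigma\to\infty$ shows that the second is zero. Letting $\sigma\downarrow0$ bounds the first by $C\sup|f|$. As $P$ is odd, $[P]\le C\sup|f|$, and Lemma 3.1 gives the result. ∎

**Lemma A.1.** *Given $A,\delta,\varrho_0>0$, there are $\delta_1,\varrho_1>0$ with the following property. Let $s\le A$ be subharmonic near $\{|z|\le\varrho_0\}$. For $0<|z|\le\varrho_0$, assume that $s(z)\le-\delta z$ when $z>0$, and that $s(z)\le0$ when $|\arg z|\ge3\pi/4$. Then $s\le-\delta_1$ on $\{|z|\le\varrho_1\}$.*

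**Proof.** Consider the sector $0<\arg z<3\pi/4$, $|z|<\varrho_0$. The subharmonic function $s(z)+\delta\operatorname{Re}(ze^{-i\pi/4})$ is bounded above there and nonpositive on both sides. The harmonic function $\operatorname{Re}\big((ze^{-3i\pi/8})^{6/5}\big)$ is at least $|z|^{6/5}\cos(9\pi/20)$ on the sector. By the extended maximum principle, a fixed multiple of it dominates the first function.

The same argument applies to the mirror sector. Hence, for $0<\varrho<\varrho_0$,
$$s(\varrho e^{i\theta})\le C\varrho^{6/5}-\delta\varrho\cos(|\theta|-\pi/4)\,\mathbf 1_{|\theta|\le3\pi/4}.$$
Fix $\varrho$ so small that the right side has negative mean over $\theta$. Its Poisson integral dominates $s$ in $\{|z|<\varrho\}$, does not depend on $s$, and is negative at $0$. The lemma follows by continuity. ∎
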